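# A SAMPLE SPLITTING PROOF OF THE ORACLE INEQUALITIES FOR RADEMACHER PENALTIES

Claude

*Autonomous unpublished manuscript*

We give a short proof of Koltchinskii's two oracle inequalities for structural risk minimization with Rademacher penalties. The Rademacher signs divide the sample into two parts, and we use each part as a test set for the other. The data dependent inequality then follows from Hoeffding's bound for one fixed function, with no symmetrization, no independent copy of the sample and no martingale. The distribution dependent inequality follows from the same division and one classical bounded difference computation, which we include. Both inequalities come out with better constants. In the first, the exponent improves from $2/3$ to $9$.

Index Terms: Structural Risk Minimization, Rademacher Penalty, Oracle Inequalities, Sample Splitting, Empirical Process

**1. Symmetrization and sample splitting in risk minimization.** Let $X_1,X_2,\dots$ be independent observations with law $P$ on a measurable space $S$, and let $P_n:=n^{-1}\sum_{j\le n}\delta_{X_j}$. We regard a measurable function $f:S\to[0,1]$ as the loss of a decision rule, so that $P(f):=\int f\,dP$ is its risk and $P_n(f)$ is its empirical risk. A *class* will mean a nonempty countable set of such functions. For a class $\mathcal F$ and a signed measure $\nu$, put $\|\nu\|_{\mathcal F}:=\sup_{f\in\mathcal F}|\nu(f)|$, and define

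$$\Delta_n(\mathcal F):=\|P_n-P\|_{\mathcal F},\qquad R_n(\mathcal F):=\Big\|n^{-1}\sum_{j=1}^n r_j\delta_{X_j}\Big\|_{\mathcal F}.$$

Here $r_1,r_2,\dots$ are independent fair signs, independent of the observations.

Koltchinskii (2001) proposed to choose among classes by penalizing the empirical risk with $R_n$, which can be computed from the data. His main result (Theorem 2.1 there) has two parts. First, the minimal penalized empirical risk is an upper confidence bound for the risk of the selected function. Second, this function performs nearly as well as one selected with knowledge of $\mathbb E\Delta_n$. This theorem is our subject. We do not discuss the iterative method in the later sections of his paper.

The original proof applies the bounded difference inequality of McDiarmid (1989) twice, to $\Delta_n-2R_n$ and to $\Delta_n+2R_n$, a device credited there to Hush and Scovel. It controls the two means by the symmetrization and desymmetrization inequalities, both normally proved with an independent copy of the sample (see Giné and Zinn (1984), van der Vaart and Wellner (1996)). Concentration combined with symmetrization has remained the standard route, from Bartlett and Mendelson (2002) to Bandeira, Singer and Strohmer (2026, Theorem 9.5). It also underlies the refinements for finitely many draws of the signs in Pellegrina, Cousins, Vandin and Riondato (2020). The closest work to ours is Bartlett, Boucheron and Lugosi (2002), who used the maximal discrepancy between two halves of the sample as a penalty. Their analysis also uses an independent copy and bounded differences.

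In this paper we work with the given sample alone. Put

$$A:=\{j\le n:r_j=1\},\qquad B:=\{j\le n:r_j=-1\},\qquad a:=|A|,\qquad b:=|B|,$$

and let $\mu_A:=\sum_{j\in A}\delta_{X_j}$, $\mu_B:=\sum_{j\in B}\delta_{X_j}$. Then $nR_n(\mathcal F)=\|\mu_A-\mu_B\|_{\mathcal F}$. The two parts of the theorem come from the two identities

$$n(P_n-P)=(\mu_A-bP)+(\mu_B-aP),\tag{1.1}$$

$$\mu_A-\mu_B=(\mu_A-aP)-(\mu_B-bP)+(a-b)P.\tag{1.2}$$

The main point is that in (1.1) each part of the sample is centered at the mean of the *other* part. A function on which $\mu_A-bP$ is large can be chosen without looking at the observations in $B$. On that one function $\mu_B$ is close to $bP$, so $\mu_A-\mu_B$ is large as well. Each term of (1.1) therefore has norm at most $nR_n$, up to the fluctuation of an ordinary sum.

Choosing a function on one sample and testing it on another goes back to Vapnik and Chervonenkis (1971). Splitting the indices at random and removing centered summands by Jensen's inequality are standard devices, used for instance in decoupling (see de la Peña and Giné (1999)). We have not found elsewhere the use of (1.1) to obtain the tail bound directly, without comparing either supremum with its mean.

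**2. Oracle inequalities by sample splitting.** Let $\{\mathcal F_m:m\in\mathcal M\}$ be a countable family of classes, with sample sizes $n_m$ and parameters $t_m>0$. The empirical and ideal penalties are

$$\mathcal E(m):=2R_{n_m}(\mathcal F_m)+\frac{3t_m}{\sqrt{n_m}},\qquad \mathcal I(m):=4\,\mathbb E\Delta_{n_m}(\mathcal F_m)+\frac{6t_m+2}{\sqrt{n_m}}.$$

Fix $\delta>0$, and let $\hat m\in\mathcal M$ and $\hat f\in\mathcal F_{\hat m}$ be random elements satisfying

$$P_{n_{\hat m}}(\hat f)+\mathcal E(\hat m)\le\inf_{m\in\mathcal M}\Big[\inf_{f\in\mathcal F_m}P_{n_m}(f)+\mathcal E(m)\Big]+\delta.\tag{2.1}$$

**2.1. Theorem.** *For every distribution $P$,*

$$\mathbb P\Big\{P(\hat f)\ge\inf_{m\in\mathcal M}\Big[\inf_{f\in\mathcal F_m}P_{n_m}(f)+\mathcal E(m)\Big]+\delta\Big\}\le\sum_{m\in\mathcal M}e^{-9t_m^2}\tag{2.2}$$

*and*

$$\mathbb P\Big\{P(\hat f)\ge\inf_{m\in\mathcal M}\Big[\inf_{f\in\mathcal F_m}P(f)+\mathcal I(m)\Big]+\delta\Big\}\le\sum_{m\in\mathcal M}\big(e^{-9t_m^2}+e^{-18t_m^2/25}\big).\tag{2.3}$$

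Koltchinskii's theorem has the same assumptions and the same estimator. Its ideal penalty has $5$ in place of $4$, and its right hand sides are $\sum_m e^{-2t_m^2/3}$ and $2\sum_m e^{-2t_m^2/3}$. Since $9>18/25>2/3$, Theorem 2.1 implies it for all values of the parameters.

The only result we quote is the lemma of Hoeffding (1963): if a real random variable $\xi$ takes its values in an interval of length $c$, then

$$\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le e^{\lambda^2c^2/8},\qquad\lambda>0.\tag{2.4}$$

In the next two lemmas, $n$ and the class $\mathcal F$ are fixed, and we omit $\mathcal F$ from the notation. For fixed signs, $\mathbb E_B$ denotes integration over $(X_j)_{j\in B}$ only, and $\mathbb E_A$ is defined likewise.

**2.2. Lemma.** *For all $u>0$,*

$$\mathbb P\big\{\Delta_n\ge2R_n+u/\sqrt n\big\}\le e^{-u^2}.$$

**Proof.** Fix the signs, and put

$$U:=\|\mu_A-bP\|-nR_n,\qquad V:=\|\mu_B-aP\|-nR_n.$$

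By (1.1), $n(\Delta_n-2R_n)\le U+V$. For each $g\in\mathcal F\cup(-\mathcal F)$ we have $nR_n\ge(\mu_A-\mu_B)(g)$, so

$$(\mu_A-bP)(g)-nR_n\le\sum_{j\in B}\big(g(X_j)-P(g)\big).$$

The $b$ summands are independent and centered, and each lies in an interval of length $1$. Hence, by (2.4), for $\lambda>0$,

$$e^{\lambda(\mu_A-bP)(g)}\;\mathbb E_Be^{-\lambda nR_n}\le e^{\lambda^2b/8}.$$

Since $g$ appears only outside the expectation, taking the supremum over $g$ gives $\mathbb E_Be^{\lambda U}\le e^{\lambda^2b/8}$. Exchanging $A$ and $B$ gives $\mathbb E_Ae^{\lambda V}\le e^{\lambda^2a/8}$. By the Cauchy–Schwarz inequality,

$$\mathbb Ee^{\lambda n(\Delta_n-2R_n)}\le\big(\mathbb Ee^{2\lambda U}\,\mathbb Ee^{2\lambda V}\big)^{1/2}\le e^{\lambda^2n/4}.\tag{2.5}$$

Now average over the signs and apply Markov's inequality with $\lambda=2u/\sqrt n$. □

**2.3. Lemma.** *Let $Z:=\inf_{f\in\mathcal F}P_n(f)+2R_n$. For all $u>0$,*

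$$\mathbb P\Big\{Z\ge\inf_{f\in\mathcal F}P(f)+4\,\mathbb E\Delta_n+\frac{u+2}{\sqrt n}\Big\}\le e^{-2u^2/25}.$$

**Proof.** For fixed signs, $\mu_A-aP=n\,\mathbb E_B(P_n-P)$, so $\|\mu_A-aP\|\le n\,\mathbb E_B\Delta_n$. Similarly, $\|\mu_B-bP\|\le n\,\mathbb E_A\Delta_n$. Since $\|P\|\le1$ and $\mathbb E(a-b)^2=n$, identity (1.2) gives $\mathbb ER_n\le2\,\mathbb E\Delta_n+1/\sqrt n$. Also $\mathbb E\inf_fP_n(f)\le\inf_fP(f)$. Thus

$$\mathbb EZ\le\inf_{f\in\mathcal F}P(f)+4\,\mathbb E\Delta_n+2/\sqrt n.$$

Changing one pair $(X_k,r_k)$ changes $\inf_fP_n(f)$ by at most $1/n$ and $R_n$ by at most $2/n$, hence $Z$ by at most $5/n$. Let $Z_k$ be the average of $Z$ over the pairs of index greater than $k$. Given the first $k-1$ pairs, $Z_k$ has mean $Z_{k-1}$ and lies in an interval of length $5/n$. By (2.4),

$$\mathbb Ee^{\lambda Z_k}\le e^{25\lambda^2/(8n^2)}\,\mathbb Ee^{\lambda Z_{k-1}},\qquad k=1,\dots,n.$$

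As $Z_n=Z$ and $Z_0=\mathbb EZ$, we get $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{25\lambda^2/(8n)}$. Apply Markov's inequality with $\lambda=4u\sqrt n/25$. □

**Proof of Theorem 2.1.** Use the lemmas for each $\mathcal F_m$, with $n=n_m$ and $u=3t_m$. By Lemma 2.2, outside an event of probability at most $\sum_me^{-9t_m^2}$, we have $\Delta_{n_m}(\mathcal F_m)<\mathcal E(m)$ for every $m$. Then, by (2.1),

$$P(\hat f)<P_{n_{\hat m}}(\hat f)+\mathcal E(\hat m)\le\inf_{m\in\mathcal M}\Big[\inf_{f\in\mathcal F_m}P_{n_m}(f)+\mathcal E(m)\Big]+\delta,\tag{2.6}$$

which proves (2.2). By Lemma 2.3, outside a further event of probability at most $\sum_me^{-18t_m^2/25}$,

$$\inf_{f\in\mathcal F_m}P_{n_m}(f)+\mathcal E(m)\le\inf_{f\in\mathcal F_m}P(f)+\mathcal I(m)\qquad\text{for every }m.$$

Substituting this into (2.6) proves (2.3). □

The same argument covers the penalty $\bar R_n:=\mathbb E(R_n\mid X_1,\dots,X_n)$, in which the signs are averaged out.

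**2.4. Corollary.** *For $0<\alpha<1$, each of the inequalities*

$$\Delta_n<2R_n+\sqrt{\frac{\log(1/\alpha)}{n}},\qquad\Delta_n<2\bar R_n+\sqrt{\frac{\log(1/\alpha)}{n}}$$

*holds with probability at least $1-\alpha$. The first also does so for every deterministic choice of signs.*

**Proof.** The bound (2.5) was proved for arbitrary fixed signs. Averaging it over the signs and using Jensen's inequality gives $\mathbb Ee^{\lambda n(\Delta_n-2\bar R_n)}\le e^{\lambda^2n/4}$. Conclude as in Lemma 2.2, with $u^2=\log(1/\alpha)$. □

For comparison, Lemmas 2.4 and 2.5 of Koltchinskii (2001) give the first inequality for random signs, with a remainder larger by the factor $5/\sqrt2$. The corollary shows that the confidence bound (2.2) does not depend on the randomness of the signs at all.

Apart from the union bound, one step of the earlier proof remains. The second paragraph of the proof of Lemma 2.3 is the classical argument of Azuma (1967), Yurinskii (1974) and McDiarmid (1989), and we claim no novelty for it. It is used only for (2.3).

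Some upper tail estimate for $R_n$ is unavoidable there, because (2.3) implies one. To see this, suppose that $0\in\mathcal F_1$ and $\mathcal I(1)+\delta\le1$. Let $\mathcal M=\{1,2\}$, let $\mathcal F_2$ consist of the constant function $\mathcal I(1)+\delta$, and take $t_2=n_2^{1/4}$. If $\mathcal E(1)>\mathcal I(1)+2\delta+\mathcal E(2)$, then (2.1) forces $\hat m=2$, and the event in (2.3) occurs. Let $n_2\to\infty$, so that $\mathcal E(2)\to0$ almost surely, and then let $\delta\to0$. Thus (2.3) implies

$$\mathbb P\Big\{2R_{n_1}(\mathcal F_1)>4\,\mathbb E\Delta_{n_1}(\mathcal F_1)+\frac{3t_1+2}{\sqrt{n_1}}\Big\}\le2e^{-2t_1^2/3}.$$

The same reasoning applies to the original theorem, with $5$ in place of $4$.
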